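# The Sample Complexity of Active Learning by Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning scales to very large datasets when the learner looks only at the nearest neighbors of the examples it has labeled. Coleman et al. analyzed this restriction for linear classifiers in $d$ dimensions, assuming that any point within distance $\delta$ of a labeled example can be queried. Their bound requires $d-1$ diverse seeds and multiplies the cost of reaching the decision boundary by $d$. In this paper, we determine the optimal cost. In their model on $\mathbb R^d$, two seeds at distance $\gamma$ and $\gamma/\delta+(d-1)\log_2(1/\epsilon)+O(d)$ queries give error $\epsilon$. Both leading constants are optimal for deterministic learners, and a similar additive bound holds on every convex domain. We then treat the pool-based setting, which they left open. When each example has only $k$ random neighbors, the sample complexity is

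$$\Theta\left(\frac{\gamma}{\kappa\delta}+d\log\frac1\epsilon+d\min\left\{(k\epsilon)^{-2/3},(\kappa k\epsilon)^{-1/2}\right\}\right),\qquad \kappa=\sqrt{\frac{\log k}{d}},$$

for all $k$ between an absolute constant and $2^d$. The same formula governs the exact $k$-nearest neighbor graph of a high-dimensional Poisson pool.

## 1 Introduction

A learner searching for a rare concept may have billions of unlabeled examples and only a few labeled seeds. It cannot afford to score every example in every round. The SEALS method of Coleman et al. [4] therefore scores only the $k$ nearest neighbors of the labeled examples. This saves computation, but it also limits where the learner can look, and that may cost labels.

Coleman et al. bounded this cost when a neighborhood is an entire ball of radius $\delta$. Their procedure sends $d-1$ separate searches to the decision boundary. It pays for the journey $d-1$ times, and its guarantee degrades when the seeds are nearly linearly dependent. No matching lower bound was given. Moreover, a ball contains infinitely many points, so the analysis does not describe the role of $k$, the parameter that a user of SEALS chooses.

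In this paper, we resolve both issues. First, we show that one journey suffices. All of the learning can take place next to a single boundary point, so the price of locality is additive (Theorem 1). Second, we find the sample complexity for random neighborhoods of size $k$, up to absolute constants and jointly in all parameters (Theorem 2 and Corollary 3). The error decays exponentially until it is about $1/k$. After that, $T$ labels give an error proportional to $T^{-3/2}$, and eventually to $T^{-2}$. The lower bound holds for every selection strategy.

## 2 Related Work

**Active learning of halfspaces** takes about $d\log(1/\epsilon)$ labels under uniform or log-concave distributions when the learner may inspect the whole pool [2, 5]. Diakonikolas, Kane and Ma [6] prove pool-based lower bounds for rare halfspaces. Sharma [15] shows when a sufficiently large pool can replace synthesized queries. In our setting, new candidates are obtained only by spending labels.

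**Query synthesis.** Lowd and Meek [11] recover a linear classifier by locating a boundary point and querying around it. Chen, Hassani and Karbasi [3] recover a direction by merging coordinates in pairs. For sign queries that are unreliable near zero, Tao et al. [16] give a randomized algorithm with $O(d\log(1/\epsilon))$ queries, and Scheinberg and Xiong [13] use $(d-1)\log_2(\sqrt d/\epsilon)+O(d)$. Theorem 1 builds on these ideas. On $\mathbb R^d$, its order of magnitude can also be obtained by following our walk with the algorithm of [16]. What it adds are exact leading constants, a lower bound, and arbitrary convex domains. These methods all synthesize their queries, so they do not apply to Theorem 2.

**Locality constraints** have also been imposed through closeness to random training examples [1] and through a penalty on travel [10]. For queries that must neighbor the growing labeled set, the bound of [4] is the best we know of.

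**Other tools.** Our pool-based algorithm combines the averaging estimator [14] with a feedback rule like the up-and-down method of Dixon and Mood [7]. The approximation of a high-dimensional Poisson graph by a branching process comes from continuum percolation [8, 12].

## 3 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be convex, with $d\ge2$, and let $w_*$ be an unknown unit vector. The label $y(x)$ is $1$ if $w_*^\top x\ge0$ and $-1$ otherwise. We call $w_*^\top x$ the *height* of $x$. The learner receives a finite set $\mathcal S=\{x_1,x_2,\dots\}$ of labeled seeds containing both labels. Each query must be a neighbor of an example that is already labeled. The goal is to output $\widehat w$ with $\|\widehat w-w_*\|\le\epsilon$.

Let $x_i'$ be the point nearest to $x_i$ in the convex hull of the seeds with the other label. Put $\gamma_i=\|x_i-x_i'\|$ and $\gamma=\min_i\gamma_i$. Logarithms are natural unless marked, and $\log^+=\max\{\log,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

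### 3.1 Synthesized Neighbors

In the model of [4], every point of $\mathcal X$ within distance $\delta$ of $x$ is a neighbor of $x$. Given at least $d-1$ seeds, let $\gamma_{\max}=\max_{i\le d-1}\gamma_i$ and

$$\mathcal Z_i=\{z:\|z-x_i\|\le\gamma_i+2\delta+\epsilon,\ |w_*^\top z|\le\epsilon\},\qquad \sigma=\min_{z_i\in\mathcal Z_i}\sigma_{d-1}([z_1\cdots z_{d-1}]),$$

where $\sigma_j$ is the $j$th singular value. When $\sigma>0$, Theorem 1 of [4] gives the sample complexity

$$O\left(d\,\frac{\gamma_{\max}}\delta+d\log\frac{d\delta}{\epsilon\min(\sigma,1)}\right).\tag{1}$$

### 3.2 Sampled Neighbors

Here $\mathcal X=\mathbb R^d$. When an example $x$ is labeled, or given as a seed, the learner is shown its $k$ neighbors. These are drawn independently and uniformly from the ball $B(x,\delta)$. As in SEALS, the learner sees no other unlabeled examples and cannot synthesize any. The pool thus consists of a random $k$-ary tree below each seed. Corollary 3 relates this model to an actual nearest neighbor graph.

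## 4 Optimal Learning with Nearest Neighbor Queries

**Sample complexity with synthesized neighbors.** Our first learner walks to the boundary once, along a straight line. It then simulates every remaining query on a small copy of the domain placed at the crossing point.

**Theorem 1.** *Consider the model of Section 3.1, and let $0<\epsilon\le1/2$.*

*(a) Suppose $\mathcal X$ contains the ball of radius $r\in(0,\delta]$ around each seed. A deterministic learner attains error $\epsilon$ with*

$$\frac\gamma\delta+(d-1)\log_2\frac1\epsilon+\log_2\frac\delta r+O(d)$$

*queries. Two seeds suffice.*

*(b) Let $\mathcal X$ be any convex set, and suppose the learner is given $\bar\sigma$ with $0<\bar\sigma\le\min(\sigma,1)$. Let $R\ge1$ bound the norms of the seeds, and put $\Delta=\min\{1,2\sqrt d\,\gamma_{\max}/\bar\sigma\}$. A deterministic learner attains error $\epsilon$ with*

$$\frac\gamma\delta+d\log_2^+\frac\Delta\epsilon+O\left(d+\log\frac R{\epsilon\bar\sigma}\right)$$

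*queries.*

*(c) Let $\mathcal X=\mathbb R^d$, with no edges longer than $\delta$. Let $\gamma>0$, $\eta\in(0,1)$ and $\epsilon<\eta^{3/2}/8$. There are two seeds at distance $\gamma$ from which every deterministic learner needs, for some $w_*$, at least*

$$\left\lfloor(1-\eta)\frac\gamma\delta\right\rfloor+(d-1)\log_2\frac{\eta^{3/2}}{8\epsilon}$$

*queries.*

Taking $\eta=1/\log(1/\epsilon)$ shows that the deterministic minimax complexity on $\mathbb R^d$ is $(1+o(1))\big(\gamma/\delta+(d-1)\log_2(1/\epsilon)\big)$ as $\epsilon\to0$, uniformly in $d$ and $\gamma/\delta$.

Part (b) has the same geometric assumptions as (1). It replaces $d\gamma_{\max}/\delta$ by $\gamma/\delta$ and $d\log(1/\sigma)$ by $\log(1/\sigma)$, and it removes the $d\log d$ term. Its only new dependence is one additive $\log R$. If $\epsilon$ and $\sigma$ are unknown, one can walk once and repeat the rest with $\epsilon=2^{-B/d}$ and $\bar\sigma=2^{-B}$, doubling $B$ from $d+\log_2R$. This costs $\gamma/\delta+O\big(d\log(1/\epsilon)+\log(R/\min(\sigma,1))\big)$ queries.

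**Sample complexity with $k$ neighbors.** Define

$$\kappa=\sqrt{\frac{\log k}d},\qquad \mu(\epsilon)=\min\{(k\epsilon)^{-2/3},(\kappa k\epsilon)^{-1/2}\},\qquad T_0=\frac\gamma{\kappa\delta}+d\log\frac1\epsilon+d\,\mu(\epsilon).$$

**Theorem 2.** *There are absolute constants $d_0,k_0,\epsilon_0,c,C>0$ such that the following holds in the model of Section 3.2 whenever $d\ge d_0$, $k_0\le k\le2^d$ and $0<\epsilon\le\epsilon_0$.*

*(a) There is a learner that, for every seed set and target, makes at most $CT_0$ queries and attains error $\epsilon$ with probability at least $0.8$.*

*(b) For every $\gamma>0$ there are two seeds at distance $\gamma$ from which every learner with at most $cT_0$ queries has, for some target, success probability at most $0.6$. The learner may be randomized.*

**Corollary 3.** *Let the pool be a Poisson process on $\mathbb R^d$ with an average of $k$ points per ball of radius $\delta$, together with two seeds at distance $\gamma\ge2\delta$. Let each labeled example reveal its exact $k$ nearest neighbors in the pool. If $d\ge d_0$, $\epsilon\le\epsilon_0$, $k\ge C\log T_0$ and $kT_0\le e^{cd}$, then both parts of Theorem 2 hold, with probabilities $0.75$ and $0.65$.*

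Coleman et al. suggested that their bound should survive in a rich enough pool once $\delta$ is replaced by an effective step length. For random pools, Theorem 2 confirms this for the journey to the boundary, with step length $\kappa\delta$. The logarithmic dependence on $\epsilon$, however, survives only down to $\epsilon\approx1/k$, although the pool is infinite. Table 1 lists the three regimes.

Table 1: Labels needed in addition to $\gamma/(\kappa\delta)$, up to constants.

| Accuracy | Labels |
|---|---|
| $\epsilon\ge1/k$ | $d\log(1/\epsilon)$ |
| $\kappa^3/k\le\epsilon\le1/k$ | $d\log(1/\epsilon)+d(k\epsilon)^{-2/3}$ |
| $\epsilon\le\kappa^3/k$ | $d\log(1/\epsilon)+d(\kappa k\epsilon)^{-1/2}$ |

**Following the boundary.** Rescale so that $\delta=\sqrt d$. The displacement to a random neighbor then has variance about $1$ in each direction. To *step* to a neighbor means to query it and make it the current point. The learner of Theorem 2 reaches the boundary, computes a rough estimate, and then repeats Algorithm 2.

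> **Algorithm 1: Probe**$(x,\widehat w,m,\alpha)$
>
> 1. Draw a uniform unit vector $v\perp\widehat w$. Starting from $x$, step $m$ times to the neighbor with the largest component along $v$.
> 2. Let $p(z)=\widehat w^\top(z-x)+\frac32\alpha\,y(x)$. While the current point has $|p|>\alpha/2$, step to its neighbor with the smallest $|p|$.
> 3. Return the current point.

> **Algorithm 2: Refine**$(z_0,\widehat w,\theta,N)$
>
> 1. Let $m$ be the least positive integer with $km\alpha\ge1$, where $\alpha=\theta(\sqrt m+\kappa m)$.
> 2. For $t=0,\dots,N-1$, let $z_{t+1}=\text{Probe}(z_t,\widehat w,m,\alpha)$. Let $\omega_t$ be the normalized projection of $z_{t+1}-z_t$ onto $\widehat w^\perp$.
> 3. Let $W=\sum_ty(z_{t+1})\omega_t$. Return $z_N$ and the normalization of $\widehat w+\frac\theta4W/\|W\|$.

The exponents come from balancing two effects. A walk of $m$ steps sees $km$ candidates, so it can place a query to within $1/(km)$ of a chosen hyperplane. It also travels $\sqrt{md}$ by diffusion and $m\sqrt{\log k}$ by steering. Over that distance, an error $\theta$ in the normal vector causes an error of about $\theta(\sqrt m+\kappa m)$ in height. A label is informative when this error is at least the placement accuracy, which happens at $m\approx\mu(\theta)$. About $d$ informative labels shrink $\theta$ by a constant factor.

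## 5 Discussion and Conclusion

**Limitations.** Like [4], we assume noiseless, linearly separable labels and analyze a selection rule designed for the proof. We make no claim that uncertainty sampling attains our upper bounds, although the lower bounds apply to it. Our random pools are homogeneous and isotropic, unlike real embeddings, and we have not optimized the absolute constants.

**Conclusion.** Restricting queries to nearest neighbors has two costs. One is a single journey to the boundary. The other is a limit on resolution, which disappears when $k\ge1/\epsilon$. Beyond that point, increasing $k$ only shortens the journey, through the factor $\sqrt{\log k}$.

## 6 Appendix

We write $P_E$ for the orthogonal projection onto a subspace $E$. The proof of each theorem is followed by the lemmas it uses.

### 6.1 Proof for synthesized neighbors

Put $\tau=\epsilon/(4\sqrt d)$. A *tolerant query* at a unit vector $u$ returns one of the statements $w_*^\top u\ge-\tau$ and $w_*^\top u\le\tau$, and the returned statement is true.

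It suffices to find a unit vector $u$ with

$$1-(w_*^\top u)^2\le\epsilon^2/2.\tag{2}$$

One tolerant query then selects $\widehat w=\pm u$ with $w_*^\top\widehat w>0$, and $\|\widehat w-w_*\|^2=2(1-w_*^\top\widehat w)\le\epsilon^2$.

*Proof of Theorem 1.*

**Step 1: Reaching the boundary.** Choose $i$ with $\gamma_i=\gamma$, and walk from $x_i$ to $x_i'$ in $\lceil\gamma/\delta\rceil$ equal steps. The endpoints have different labels. We therefore find a positive $p$ and a negative $q$ in $\operatorname{conv}\mathcal S$ with $\|p-q\|\le\delta$. Querying the midpoint and replacing the endpoint with the same label is legal and halves $\|p-q\|$. At all times, $0\le w_*^\top p\le\|p-q\|$.

**Step 2: Part (a).** By convexity, $B(p,r)\subset\mathcal X$. Use at most $\log_2(\delta/r)+3$ bisections to obtain $\|p-q\|\le r/4$.

If $\|p\|\le r/2$, then $ru/2$ is a neighbor of $p$, and its label answers the tolerant query at $u$. Lemma 1 with $E=\mathbb R^d$ and $\rho=\epsilon$ gives (2).

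Otherwise, bisect $\lceil\log_2(1/\tau)\rceil$ more times. Now $\|p\|\ge r/4$ and $0\le w_*^\top p\le\tau r/4$. The component of $w_*$ along $p$ is thus at most $\tau$, and the label of $p+ru$ answers the tolerant query at $u$. Lemma 1 with $E=p^\perp$ and $\rho=\epsilon$ gives (2). In either case we have used $(d-1)\log_2(1/\epsilon)+O(d)$ further queries.

**Step 3: Part (b) when the seeds are nearly flat.** For $i\le d-1$, let $I_i=[x_i,x_i']$, with positive endpoint $p_i$ and negative endpoint $q_i$. Suppose points $z_i\in I_i$ and a unit vector $v$ satisfy $|w_*^\top z_i|\le a\le\epsilon$ and $|v^\top z_i|\le b$ for all $i$. Then

$$\min_\pm\|v\pm w_*\|\le2\sqrt d\,(a+b)/\bar\sigma.\tag{3}$$

Indeed, $z_i\in\mathcal Z_i$. Hence the projections of $w_*$ and $v$ onto the hyperplane spanned by the $z_i$ have norms at most $\sqrt d\,a/\bar\sigma$ and $\sqrt d\,b/\bar\sigma$. Each vector is within twice that distance of a unit normal to the hyperplane.

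Let $A$ be the matrix whose columns are all the $p_i$ and $q_i$, and put $s_0=\epsilon\bar\sigma^2/(12Rd)$. Suppose $\sigma_d(A)\le s_0$. Then some unit $v$ has $|v^\top x|\le s_0$ on every $I_i$. Applying (3) at points of height zero shows that $v$ is within $2\sqrt d\,s_0/\bar\sigma$ of $\pm w_*$. Consequently, on every $I_i$,

$$|w_*^\top x|\le s_0+2R\sqrt d\,s_0/\bar\sigma\le\epsilon\bar\sigma/(4\sqrt d).$$

Any unit vector consistent with the seeds is orthogonal to some point of each $I_i$. By (3), it is within $\epsilon/2$ of $\pm w_*$. The consistent unit vectors form a connected set containing $w_*$, so the sign is $+$. We output any one of them.

From now on, assume $\sigma_d(A)>s_0$.

**Step 4: Labeling distant points locally.** Put

$$\eta_1=\frac{s_0\bar\sigma}{24d^3R^2},\qquad \nu=\frac{\eta_1s_0}{2d},\qquad \tau_1=\frac{\nu\tau}3,\qquad \lambda=\min\left\{1,\frac\delta{2R}\right\}.$$

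After $\lceil\log_2(2R/\tau_1)\rceil$ bisections, $\|p-q\|\le\lambda\tau_1$. For every $x\in\operatorname{conv}\mathcal S$, the point $(1-\lambda)p+\lambda x$ is a neighbor of $p$. If its label is positive, then $w_*^\top x\ge-\tau_1$. If its label is negative, then $w_*^\top x<0$. We call this the *simulated label* of $x$.

Let $\bar p$ and $\bar q$ be the averages of the $p_i$ and of the $q_i$. Bisect $[\bar p,\bar q]$ with $\lceil\log_2(2R/\tau_1)\rceil$ simulated labels. This gives a point $z=(1-t)\bar p+t\bar q$ with $|w_*^\top z|\le\tau_1$. The whole step costs $O(\log(dR/(\epsilon\bar\sigma)))$ queries.

**Step 5: Finishing part (b).** Suppose $t\le\eta_1$. Then $w_*^\top\bar p\le3R\eta_1$, so $0\le w_*^\top p_i\le3dR\eta_1$ for all $i$. By (3), a unit normal $v$ to the $p_i$ is within $s_0/(4dR)\le\epsilon$ of $\pm w_*$. Since

$$w_*^\top(\bar p-\bar q)\ge\|A^\top w_*\|_1/d>s_0/d,$$

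the sign of $v^\top(\bar p-\bar q)$ tells us whether to output $v$ or $-v$. The case $t\ge1-\eta_1$ is symmetric.

Otherwise, $z$ is a convex combination of the columns of $A$ with every weight at least $\eta_1/d$. Given a unit vector $u$, write $u=A\beta$ with $\|\beta\|\le1/s_0$. Then

$$x=\frac{z+\nu u}{1+\nu\sum_j\beta_j}$$

lies in $\operatorname{conv}\mathcal S$, and the denominator lies in $(0,2]$. Because $3\tau_1/\nu=\tau$, the simulated label of $x$ answers the tolerant query at $u$.

Take any unit $v$ consistent with the seeds. It satisfies $|v^\top x|\le\gamma_{\max}$ on every $I_i$, so (3) gives $\|P_{v^\perp}w_*\|\le\Delta$. Apply Lemma 1 to $v^\perp$ with $\rho=\min\{1,\epsilon/\Delta\}$, obtaining $u_1$. Then apply it to $\operatorname{span}(u_1,v)$ with $\rho=\epsilon$. The result $u$ satisfies $1-(w_*^\top u)^2\le\epsilon^2/3+2d\tau^2$, which implies (2). Adding up the queries proves (b).

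**Step 6: Part (c).** Take the seeds $x_\pm=\pm\frac\gamma2e_1+\frac\gamma{\sqrt\eta}e_2$ with labels $\pm1$. Answer each of the first $\lfloor(1-\eta)\gamma/\delta\rfloor$ queries with the label of a labeled neighbor. The two classes then lie in disjoint balls $B(x_\pm,r_\pm)$ with $r_++r_-=(1-\eta)\gamma$.

Put $b=(r_+-r_-)\sqrt\eta/(2\gamma)$ and $w_0=\sqrt{1-b^2}\,e_1+be_2$. Since $b^2\le\eta/4$,

$$\pm w_0^\top x_\pm\ge r_\pm+3\eta\gamma/8.$$

Also $\|x_\pm\|\le1.2\gamma/\sqrt\eta$. Hence every unit vector within $\eta^{3/2}/4$ of $w_0$ is consistent with all answers so far. The projection of this cap onto $w_0^\perp$ contains a ball of radius $\eta^{3/2}/8$. Covering the cap therefore takes at least $(\eta^{3/2}/(8\epsilon))^{d-1}>1$ balls of radius $\epsilon$. So the learner cannot have stopped yet, and $j$ further queries lead to at most $2^j$ different outputs. This proves (c). ∎

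Lemma 1 uses the pairwise merging of [3]. Asking for more accuracy in the few late merges avoids a $d\log d$ term.

**Lemma 1.** *Let $E$ be a subspace of dimension $n\ge1$, and let $0<\rho\le1$. With $(n-1)\log_2(1/\rho)+O(n)$ tolerant queries, one can find a unit vector $u\in E$ such that*

$$\|P_Ew_*\|^2-(w_*^\top u)^2\le\rho^2\|P_Ew_*\|^2/6+2(n-1)\tau^2.$$

*Proof.* First consider a plane $F\subset E$. One query gives a unit $a\in F$ with $w_*^\top a\ge-\tau$, and then $b=-a$ has $w_*^\top b\le\tau$. Bisect a semicircle from $a$ to $b$, preserving these two inequalities, until the arc has length at most $\beta\le1$. This takes $\log_2(1/\beta)+O(1)$ queries and gives $|w_*^\top a|\le\tau+\beta\|P_Fw_*\|$. To *merge* $F$ is to discard $a$ and keep a unit vector of $F$ orthogonal to it.

Start from an orthonormal basis of $E$. At level $j=1,2,\dots$, pair up the current vectors, leaving at most one unpaired. Merge the span of each pair with $\beta=\rho2^{-j-1}$. There are $n-1$ merges in all and at most $n2^{1-j}$ at level $j$, which gives the query count.

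The discarded vectors and the last survivor $u$ form an orthonormal basis of $E$. The planes within one level are mutually orthogonal. So the squared components of $w_*$ along the discarded vectors sum to at most $2(n-1)\tau^2+2\rho^2\|P_Ew_*\|^2\sum_{j\ge1}4^{-j-1}$. ∎

### 6.2 Proof of the upper bound for sampled neighbors

Here and in Section 6.3, we rescale so that $\delta=\sqrt d$. Put

$$\ell=\sqrt{\log k}\le\sqrt d,\qquad L_m=\sqrt{md}+m\ell.$$

The first term of $T_0$ becomes $\gamma/\ell$, and Algorithm 2 uses $\alpha=\theta L_m/\sqrt d$. We write $g$ for a uniform point of $B(0,\sqrt d)$ and $s$ for one of its coordinates. Lemma 6 collects their properties. The constants $d_0$ and $k_0$ are chosen after all the others.

A labeled point is *fresh* if the algorithm has not yet used its neighbors. The displacements in the tree below a fresh point are independent of everything used so far.

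*Proof of Theorem 2(a).*

**Step 1: The schedule.** With probability $0.98$, Lemma 2 provides an estimate with error at most $1/2$ and a fresh point of absolute height at most $\sqrt d$. Let $\theta_j=\frac12(0.9)^{j-1}$, and let $J$ be the last index with $\theta_J>\epsilon$. For $j=1,\dots,J$, run Refine on the previous output with $\theta=\theta_j$ and

$$N_j=\begin{cases}Ad&\text{if }k\theta_j\ge1,\\ Ad\,(J-j+1)^2&\text{otherwise,}\end{cases}$$

where $A$ is a large integer constant. Let $m_j,\alpha_j$ be the parameters it computes.

If $m_j=1$, then $\alpha_j\le2\theta_j\le1$. Otherwise, minimality gives $km_j\alpha_j<4$, so again $\alpha_j\le1$. Thus Lemma 4 applies to every probe. Since $km\alpha=k\theta(m^{3/2}+\kappa m^2)$, we also have $m_j\le\lceil\mu(\theta_j)\rceil$.

**Step 2: Correctness.** The height condition of Lemma 3 holds initially, because $\sqrt d\le\alpha_1N_1/16$. The $m_j$ are nondecreasing, so $\alpha_{j+1}\ge0.9\alpha_j$. Also $N_{j+1}\ge N_j/4$. Hence $\alpha_jN_j/100\le\alpha_{j+1}N_{j+1}/16$, and each successful call establishes the hypotheses of the next.

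Only $O(\log k)=O(d)$ indices have $k\theta_j\ge1$. The total failure probability is therefore at most $\sum_jC/N_j\le C'/A\le0.05$. If no call fails, the final error is at most $0.9\theta_J\le\epsilon$.

**Step 3: Counting queries.** By Lemma 4, call $j$ makes $O(N_jm_j)$ queries in expectation, whether or not the earlier calls succeeded. The calls with $k\theta_j\ge1$ have $m_j=1$ and cost $O(d\log(1/\epsilon))$ in total. The other calls have

$$m_j\le2\mu(\theta_j)\le2(0.9)^{(J-j)/2}\mu(\epsilon),$$

so they cost $O(d\mu(\epsilon))$ in total. The expected number of queries is thus $O(T_0)$. By Markov's inequality, stopping after $CT_0$ queries loses at most another $0.05$ in success probability. ∎

Before it has any estimate, the learner cannot steer along the boundary. Lemma 2 keeps it there by expanding only those examples whose label differs from their parent's.

**Lemma 2.** *With $O(\gamma/\ell+d)$ queries and probability at least $0.98$, one can find a unit vector within $1/2$ of $w_*$ and a fresh point of absolute height at most $\sqrt d$.*

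*Proof.* Choose $i$ with $\gamma_i=\gamma$, and put $v=(x_i'-x_i)/\gamma$. We run the following trial from each of the first 200 neighbors of $x_i$. The trials are independent.

**Step 1: Travel.** Step to the neighbor with the largest $v$-component, up to $n=\lceil C(\gamma/\ell+d)\rceil$ times. Stop at the first label that differs from $y(x_i)$.

If continued for all $n$ steps, the walk would end at $x_i+Sv+Z$. Here $S$ is the sum of the $n$ selected $v$-components. The vector $Z$ collects the initial displacement and all components orthogonal to $v$, so it is symmetric given $S$. Each summand of $S$ has mean at least $\ell/5$ and variance at most $d$. By Chebyshev's inequality, $S\ge\gamma$ with probability at least $1/2$. In that case $x_i+Sv$ has the opposite label to $x_i$, and adding $Z$ preserves this label with probability at least $1/2$.

So with probability at least $1/4$, the walk stops at a label change. That point has absolute height at most $\sqrt d$.

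**Step 2: A first crossing.** From there, step to the first listed neighbor, up to $Cd$ times, and stop when the label changes. By the central limit theorem in Berry–Esseen form, this happens with probability at least $1/4$.

Call a point a *crossing* if it was chosen without regard to its position and its label differs from its parent's. Given the parent's height $h$, the absolute height of a crossing is distributed as $s-|h|$ conditioned on $s>|h|$. By log-concavity,

$$\Pr(s>|h|+2\mid s>|h|)\le\Pr(s>2\mid s>0)\le1/4.\tag{4}$$

**Step 3: Many crossings.** Put the first crossing in a queue. Repeat $N$ times: remove the oldest point, query its first $K$ neighbors, and append the crossings among them. The trial *succeeds* if the queue is nonempty after each of the $N$ repetitions.

In the analysis, we reveal the height of a point only when it is removed. By (4), its absolute height is at most $2$ with conditional probability at least $3/4$. In that case each neighbor is a crossing independently with probability at least $\Pr(s>2)\ge c$. For a suitable constant $K$, each removal therefore adds at least four points with conditional probability at least $1/2$.

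The queue length thus dominates a walk that starts at $1$ and has equally likely steps $+3$ and $-1$. The probability that this walk hits zero is the least nonnegative root of $q=(1+q^4)/2$, which is below $0.6$. So a trial succeeds with probability at least $1/40$, and all 200 trials fail with probability below $0.01$.

**Step 4: The estimate.** Let $W=\sum_xy(x)(x-\operatorname{parent}(x))$, summed over the crossings found in Step 3. Each term contributes the absolute value of its height increment to $w_*^\top W$. A successful trial has at least $N$ terms.

Choose a small constant $c_1$. By Markov's inequality, except with probability $10^{-5}$, fewer than $N/2$ of the at most $KN$ queried increments have absolute value below $c_1$. A successful trial then has $w_*^\top W\ge c_1N/2$.

The heights determine the course of Step 3. Given the heights, the components of the terms orthogonal to $w_*$ are independent and symmetric. Hence $\mathbb E\|P_{w_*^\perp}W\|^2\le KNd$. For $N=Cd$, it follows that $\|P_{w_*^\perp}W\|\le c_1N/4$ except with probability $10^{-5}$. The angle between $W$ and $w_*$ is then at most $\arctan(1/2)<1/2$.

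Take the first successful trial, and return $W/\|W\|$ together with a point left in its queue. A union bound over the trials completes the proof. ∎

Lemma 3 analyzes Algorithm 2. Each probe moves against the last label. This keeps the walk near the boundary, where labels carry information about the error in $\widehat w$.

**Lemma 3.** *Let $\|\widehat w-w_*\|\le\theta\le1/2$ and $N\ge Cd$. Let $z_0$ be fresh, with $|w_*^\top z_0|\le\alpha N/16$. With probability at least $1-C/N$, Refine returns an estimate with error at most $0.9\theta$ and a fresh point with $|w_*^\top z_N|\le\alpha N/100$.*

*Proof.* Write $w_*=\cos\varphi\,\widehat w+\sin\varphi\,u$, where $u\perp\widehat w$ is a unit vector, $0\le\sin\varphi\le\theta$ and $\cos\varphi\ge7/8$. Let $h_t=w_*^\top z_t$ and $y_t=y(z_t)$. Let $\mathbb E_t$ denote expectation given the history before probe $t$. By Lemma 4,

$$h_{t+1}=b_t+\xi_t,\qquad b_t=h_t-y_ta_t\cos\varphi,\qquad \xi_t=\rho_t\zeta_t\sin\varphi,\qquad \zeta_t=u^\top\omega_t.$$

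Here $a_t\in[\alpha,2\alpha]$. The direction $\omega_t$ is uniform and independent of $a_t$, $\rho_t$ and the history. Also $\mathbb E_t\xi_t^2\le C\alpha^2$.

**Step 1: The walk stays near the boundary.** Call $t$ *good* if $|h_t|<B\alpha$, where $B\ge4$ is a constant. If $t$ is not good, then $B\alpha/2\le|b_t|\le|h_t|-\alpha/2$. By the symmetry of $\xi_t$,

$$\mathbb E_t|h_{t+1}|=\mathbb E_t\max\{|b_t|,|\xi_t|\}\le|h_t|-\frac\alpha2+\frac{2\,\mathbb E_t\xi_t^2}{B\alpha}\le|h_t|-\frac\alpha4$$

when $B$ is large. At all times, the increment of $|h_t|$ has conditional mean at most $C\alpha$ and conditional second moment at most $C\alpha^2$.

By Kolmogorov's maximal inequality, the martingale part of $|h_t|$ stays within $\alpha N/1000$ of zero, except with probability $C/N$. On this event, the number $G$ of good times $t<N$ satisfies

$$0\le|h_N|\le\frac{\alpha N}{16}-\frac{\alpha(N-G)}4+C\alpha G+\frac{\alpha N}{1000}.$$

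Thus $G\ge cN$. Summing the increments from the last good time gives $|h_N|\le(B+C)\alpha+\alpha N/500\le\alpha N/100$.

Put $\theta'=\|\widehat w-w_*\|$. Since $W\perp\widehat w$, the final normalization in Algorithm 2 is a projection onto the unit ball, and it cannot increase the error. If $\theta'\le\theta/2$, the new error is therefore at most $3\theta/4$. From now on assume $\theta'\ge\theta/2$. Note that $\sin\varphi\ge0.96\,\theta'$.

**Step 2: The component of $W$ along $u$.** By the symmetry of $\zeta_t$,

$$\mathbb E_t[y_{t+1}\zeta_t]=\mathbb E_t\big[|\zeta_t|\,\mathbf 1\{|\xi_t|>|b_t|\}\big]\ge0.$$

At a good time, $|b_t|\le B\alpha$. With probability at least $c$ we have $\rho_t\ge cL_m$, and hence $\rho_t\sin\varphi\ge c_2\alpha\sqrt d$. Independently, $\sqrt d\,|\zeta_t|>B/c_2$ with probability bounded below by a constant. This holds for $d\ge d_0$ because $\sqrt d\,\zeta_t$ converges in law to a standard Gaussian. So at good times the conditional mean above is at least $c/\sqrt d$.

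Each conditional variance is at most $1/(d-1)$. Chebyshev's inequality for the martingale part, together with $G\ge cN$, gives $u^\top W\ge c_3N/\sqrt d$ except with probability $C/N$.

**Step 3: The remaining components.** Let $\omega_t'=\omega_t-\zeta_tu$ and $W'=\sum_ty_{t+1}\omega_t'$. The history and $(a_t,\rho_t,\zeta_t)$ determine $y_{t+1}$, and $\omega_t'$ is symmetric given these variables. Hence for every vector $v$,

$$\mathbb E_te^{y_{t+1}v^\top\omega_t'}=\mathbb Ee^{v^\top\omega_t'}\le e^{\|v\|^2/(2(d-1))}.$$

For $N\ge Cd$, Lemma 6(iii) now gives

$$\Pr(\|W'\|>c_3N/\sqrt d)\le2^{d/2}e^{-c_3^2N/8}\le C/N.$$

**Step 4: The update.** On these events, $u^\top W\ge\|W\|/\sqrt2$. Therefore

$$\left\|\widehat w+\frac{\theta W}{4\|W\|}-w_*\right\|^2=\theta'^2+\frac{\theta^2}{16}-\frac{\theta\sin\varphi}2\,\frac{u^\top W}{\|W\|}\le\theta'^2-\frac{\theta\theta'}3+\frac{\theta^2}{16}\le0.81\,\theta^2.\qquad∎$$

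Lemma 4 describes one probe. It holds for any unit vector $\widehat w$, accurate or not.

**Lemma 4.** *Let $x$ be fresh, $0<\alpha\le1$ and $km\alpha\ge1$. Probe makes $O(m)$ queries in expectation and returns a fresh point $x-y(x)a\widehat w+\rho\omega$, where $a\in[\alpha,2\alpha]$ and $\rho\ge0$. The vector $\omega$ is uniform on the unit sphere of $\widehat w^\perp$ and independent of $(a,\rho)$. Moreover, $\mathbb E\rho^2\le CL_m^2$ and $\Pr(\rho\ge cL_m)\ge c$.*

*Proof.* The range of $a$ follows from the stopping rule. The law of the procedure is invariant under all orthogonal maps that fix $\widehat w$, which gives the claim about $\omega$.

**Step 1: The number of steps.** In line 1, the $\widehat w$-components of the steps are independent and symmetric, with variance at most $1$. So $\mathbb E|p|\le\sqrt m+3/2$ when line 2 begins. Let $p'$ be the value of $p$ after one more step.

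Suppose $|p|>2$. With probability $1-\beta$, where $\beta\le(1-c)^k$, some neighbor moves $p$ toward zero by an amount in $[1,2]$. In all cases $|p'|\le|p|+|s_1|$, where $s_1$ is the increment of the first neighbor. Thus

$$\mathbb E|p'|\le|p|-(1-\beta)+\sqrt\beta\le|p|-1/2.$$

Suppose $|p|\le2$. Then $\mathbb E|p'|\le|p|+1$. Each neighbor meets the stopping rule with probability at least $c\alpha$. So the walk stops with probability at least $c\min\{1,k\alpha\}\ge c_4/m$.

Consider the potential that equals $|p|+2m/c_4$ before stopping and $0$ afterwards. In both cases it drops by at least $1/2$ in expectation. The expected number of steps in line 2 is therefore $O(m)$.

**Step 2: The displacement.** Write $\rho\omega=D_1+D_2$, where $D_j$ is the contribution of line $j$. Given $v$, the vector $D_1$ is a sum of $m$ independent, identically distributed vectors. Each has norm at most $\sqrt d$ and mean $\bar sv$, where $\ell/5\le\bar s\le2\ell$.

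A step with $v$-component $s$ has conditional expected squared norm $s^2+(d-s^2)\frac{d-1}{d+1}$. So its projection onto $\widehat w^\perp$ has second moment at least $d/4$. Expanding the moments of the sum gives

$$\mathbb E\|D_1\|^2\ge\frac{md}4+\frac{m(m-1)\ell^2}{25}\ge cL_m^2,\qquad \mathbb E\|D_1\|^4\le C(m^4\ell^4+m^2d^2)\le CL_m^4.$$

By the Paley–Zygmund inequality, $\Pr(\|D_1\|\ge cL_m)\ge c$.

Line 2 uses only $\widehat w$-components. Given these and the outcome of line 1, $D_2$ is a sum of independent symmetric vectors of norm at most $\sqrt d$. Hence $\mathbb E\|D_2\|^2\le Cmd$. By symmetry, $\|D_1+D_2\|\ge\|D_1\|$ with conditional probability at least $1/2$. Both claims about $\rho$ follow. ∎

### 6.3 Proof of the lower bound for sampled neighbors

*Proof of Theorem 2(b).* Take the seeds $\pm\frac\gamma2e_1$ with labels $\pm1$. It suffices to prove the bound for each of the three terms of $T_0$ separately. We may assume that the learner makes exactly $T$ queries.

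**Step 1: The cost of travel.** Let $T\le\gamma/(10\ell)$, and consider the two targets $\frac{\sqrt3}2e_1\pm\frac12e_2$. Under either target, both seeds have absolute height greater than $\gamma/3$. Every query lies within $T$ generations of a seed. For $T\ge1$, Lemma 6(ii) and a union bound show that all such descendants have their seed's label under both targets, except with probability

$$4Tk^Te^{-\gamma^2/(18T)}\le0.01.$$

On this event, and always when $T=0$, the learner gives the same output for both targets. They are at distance $1>2\epsilon$, so one of them has success probability at most $0.505$.

**Step 2: The cost of describing the target.** This is the standard counting argument [9]. The hemisphere of consistent targets contains $(c/\epsilon)^{d-1}$ points at pairwise distances greater than $2\epsilon$. Once the pool and the learner's coins are fixed, there are at most $2^T$ possible outputs. So the average success probability over these targets is at most $1/2$ when $T\le c'd\log(1/\epsilon)$.

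**Step 3: A random target and its checkpoints.** Let $c_0$ be a small constant, chosen in Step 6. If $c_0\mu(\epsilon)<1$, the third term is $O(d)$ and Step 2 covers it. Otherwise, put

$$m=\lfloor c_0\mu(\epsilon)\rfloor,\qquad n=d-1,\qquad \theta=60\epsilon\le\tfrac14,\qquad L=C_1L_m,\qquad \lambda=\theta L/\sqrt d,$$

where $C_1\ge2$ is chosen in Step 4. Suppose $T+2\le dm/100$.

Let $u$ be a centered Gaussian vector in $e_1^\perp$ with variance $\theta^2/n$ in each coordinate. Put $w=e_1+u$ and $w_*=w/\|w\|$. Let $\mathbb P$ be the law of the experiment with $u$ conditioned on $\|u\|\le2\theta$. The conditioning event has probability at least $3/4$.

List the labeled points as $z_1,\dots,z_{T+2}$, with the seeds first. We maintain a subspace, starting from $V_0=\operatorname{span}(e_1)$. After $z_t$ is labeled, and before its neighbors are drawn, toss an independent coin that shows heads with probability $1/m$. Call $z_t$ a *checkpoint* if the coin shows heads or $\operatorname{dist}(z_t,V_{t-1})>L$. Set $V_t=V_{t-1}+\operatorname{span}(z_t)$ at a checkpoint, and $V_t=V_{t-1}$ otherwise. Write

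$$\bar w_t=P_{V_t}w,\qquad r_t=w-\bar w_t.$$

We will show that there are few checkpoints, and that the labels reveal little beyond the vectors $\bar w_t$.

**Step 4: There are few checkpoints.** The displacements below $z_t$ are independent of the history at the time $z_t$ is selected. By Lemma 6(iii), every descendant within $m$ generations of any $z_t$ lies within distance $L/2$ of it, except with probability

$$(T+2)\,mk^m\,2^{d/2}e^{-L^2/(16m)}.$$

Since $L^2/m\ge C_1^2(d+m\log k)$, this is at most $0.01$ for a large constant $C_1$.

On this event, two labeled points at tree distance at most $m$ are within distance $L$ of each other, as one sees by passing through their common ancestor. So the checkpoints with $\operatorname{dist}(z_t,V_{t-1})>L$ are at tree distance greater than $m$ from each other and from the seeds. The paths formed by each of them and its nearest $\lfloor m/2\rfloor$ ancestors are then disjoint. Hence there are at most $2(T+2)/m\le d/50$ such checkpoints.

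By Markov's inequality, fewer than $d/4$ coins show heads, except with probability $0.04$. Therefore

$$\mathbb P(\dim V_{T+2}^\perp\ge n/2)\ge0.95.\tag{5}$$

**Step 5: An experiment in which learning fails.** Define a law $\mathbb Q$ by two changes to $\mathbb P$. First, $u$ is not conditioned. Second, a queried neighbor $x$ of $z_t$ receives the label $y\in\{\pm1\}$ with probability $1/(1+e^{-y\bar w_t^\top x/\lambda})$.

Under $\mathbb Q$, the interaction depends on $u$ only through the values $w^\top z_t$ at the checkpoints. These are adaptively chosen linear measurements of a Gaussian. By induction on $t$, given the interaction, the coins and these values, $r_{T+2}$ is a centered Gaussian on $V_{T+2}^\perp$ with variance $\theta^2/n$ in each coordinate.

Let $F$ be the event that $e_1^\top\widehat w>0$, that $\|\widehat w/(e_1^\top\widehat w)-w\|\le3\epsilon$, and that $n'=\dim V_{T+2}^\perp\ge n/2$. Under the conditioning above, $F$ confines $r_{T+2}$ to a fixed ball of radius $3\epsilon$. The unit ball of $\mathbb R^{n'}$ has volume at most $(2\pi e/n')^{n'/2}$. Multiplying the volume by the maximum of the Gaussian density gives

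$$\mathbb Q(F)\le\max_{n'\ge n/2}\left(\frac{9en\epsilon^2}{n'\theta^2}\right)^{n'/2}\le\left(\frac e{200}\right)^{n/4}\le e^{-n}.\tag{6}$$

**Step 6: The two experiments are close.** Let $\psi(a)=\log(1+e^a)$, and apply the chain rule for relative entropy. The prior contributes at most $\log(4/3)$. A queried neighbor $x$ of $z_t$, with true label $y$, contributes

$$\psi(-y\bar w_t^\top x/\lambda)\le\psi\big((|r_t^\top x|-|w^\top x|)/\lambda\big).$$

These terms are nonnegative, so we may sum over all revealed neighbors, queried or not. Under $\mathbb P$ we have $\|r_t\|\le2\theta\le\lambda$. Lemma 5 then gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le1+Ck\left((T+2)\lambda+\frac1\lambda\,\mathbb E_{\mathbb P}\sum_t(r_t^\top z_t)^2\right).\tag{7}$$

We bound the sum by telescoping, as in the analysis of Kaczmarz's method. Let

$$D_t=(r_{t-1}^\top z_t)^2\,\mathbf 1\{\operatorname{dist}(z_t,V_{t-1})\le L\}.$$

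At a checkpoint, $r_t^\top z_t=0$. At any other time, $(r_t^\top z_t)^2=D_t$. If the coin shows heads and $D_t>0$, then

$$\|r_{t-1}\|^2-\|r_t\|^2=\frac{(r_{t-1}^\top z_t)^2}{\operatorname{dist}(z_t,V_{t-1})^2}\ge\frac{D_t}{L^2}.$$

The coin is independent of $D_t$, the norms $\|r_t\|$ never increase, and $\|r_0\|^2\le4\theta^2$. Hence

$$\mathbb E_{\mathbb P}\sum_tD_t\le4mL^2\theta^2=4md\lambda^2.$$

So (7) is at most $1+Cd\,km\lambda$. By the choice of $m$,

$$km\lambda=60C_1k\epsilon(m^{3/2}+\kappa m^2)\le120C_1c_0^{3/2}.$$

For a small enough $c_0$, we obtain $\mathrm{KL}(\mathbb P\|\mathbb Q)\le1+n/10$.

**Step 7: Bounding the success probability.** By data processing, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(F)\log(1/\mathbb Q(F))-\log2$. With (6), this gives $\mathbb P(F)\le1/10+2/n\le0.2$.

Under $\mathbb P$ we have $e_1^\top w_*\ge0.89$. If $\|\widehat w-w_*\|\le\epsilon$, then $e_1^\top\widehat w\ge0.8$ and

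$$\left\|\frac{\widehat w}{e_1^\top\widehat w}-w\right\|\le\frac\epsilon{0.8}+\frac\epsilon{0.8\cdot0.89}\le3\epsilon.$$

By (5), the learner therefore succeeds with probability at most $0.25$ under $\mathbb P$. The same bound holds for some fixed target. ∎

Lemma 5 bounds the contribution of one random neighbor. The factor $\lambda$ reflects how rarely a neighbor lands close to the boundary.

**Lemma 5.** *Fix $w,r,z\in\mathbb R^d$ with $\|w\|\ge1$ and $\|r\|\le\lambda$, and let $x=z+g$. Then*

$$\mathbb E\,\psi\big((|r^\top x|-|w^\top x|)/\lambda\big)\le C\big(\lambda+(r^\top z)^2/\lambda\big).$$

*Proof.* Put $b=|r^\top z|/\lambda$ and $H=|w^\top x|/\lambda$. The function $\psi$ is increasing and convex, and $\psi(a)\le e^a$. So the left side is at most

$$\tfrac12\,\mathbb E\,\psi(2b-H)+\tfrac12\,\mathbb E\,e^{2|r^\top g|/\lambda-H}.$$

The density of $H$ is at most $C\lambda$. The first expectation is therefore at most $C\lambda\int_0^\infty\psi(2b-a)\,da\le C\lambda(1+b^2)$.

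For the second, condition on $s=w^\top g/\|w\|$, which determines $H$. Lemma 6(ii) gives $\mathbb E[e^{2|r^\top g|/\lambda}\mid s]\le2e^{2|s|+2}$. By Lemma 6(i), the product of this bound with the density of $s$ is at most $C$. So the second expectation is at most $C\int\exp\big(-\big|w^\top z+\|w\|s\big|/\lambda\big)\,ds\le2C\lambda$. ∎

### 6.4 Proof for exact nearest neighbor graphs

*Proof of Corollary 3.* Put $\delta_\pm=2^{\pm1/d}\delta$, and consider any strategy that makes $T=O(T_0)$ queries.

**Step 1: The explored pool is a tree.** We generate the pool as it is explored. When $x$ is labeled, draw an independent Poisson process on $B(x,\delta_+)$, and delete the points that fall in previously explored balls. Call the drawn points the *children* of $x$.

The number of children has mean $2k$, and the number within distance $\delta_-$ has mean $k/2$. By Chernoff bounds, except with probability $C(T+2)e^{-ck}$, the first number always lies in $[k,4k]$ and the second always lies in $[k/4,k-1]$. At most $M=5k(T+2)$ points are then generated.

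Generate the points one at a time. Say that a new point *collides* if it lies within $\delta_+/2$ of its parent, or within $\delta_+$ of any other earlier point. Before the first collision, all points are $\delta_+/2$-separated. Two balls of radius $\delta_+$ with centers that far apart intersect inside a ball of radius $\delta_+\sqrt{15/16}$. So the probability of any collision is at most $M^2(15/16)^{d/2}$.

Under the hypotheses of the corollary, these failure probabilities sum to at most $0.05$. If neither failure occurs, no point is deleted. The ball of radius $\delta_+$ around a labeled point then contains no other points than its parent and its children. Its $k$ nearest neighbors are among these, and they include all of its children within distance $\delta_-$.

**Step 2: Simulation in both directions.** A pool learner can keep $\lfloor k/4\rfloor$ random children within distance $\delta_-$, in random order. This simulates the model of Section 3.2 with parameters $(\lfloor k/4\rfloor,\delta_-)$.

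Conversely, a learner in that model with parameters $(4k,\delta_+)$ can draw the Poisson counts itself, keep that many neighbors as children, and compute the $k$ nearest points. This simulates the pool.

Each simulation changes success probabilities by at most $0.05$, and changes $T_0$ by at most a constant factor. Theorem 2 completes the proof. ∎

### 6.5 The distribution of a random neighbor

The following facts are standard.

**Lemma 6.** *Let $g$ be uniform in $B(0,\sqrt d)$, and let $s$ be its component along a fixed unit vector.*

*(i) The density $f$ of $s$ is even and log-concave, and $s$ has variance $d/(d+2)$. Also $f(s)\le Ce^{-s^2/4}$ everywhere, and $f(s)\ge ce^{-s^2}$ for $|s|\le\sqrt d/2$.*

*(ii) For every $v$, $\mathbb Ee^{v^\top g}\le e^{\|v\|^2/2}$. The same bound holds, conditionally on $s$, for the part of $g$ orthogonal to the fixed vector. A uniform unit vector $\omega\in\mathbb R^n$ satisfies $\mathbb Ee^{v^\top\omega}\le e^{\|v\|^2/(2n)}$.*

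*(iii) If $Z\in\mathbb R^d$ satisfies $\mathbb Ee^{v^\top Z}\le e^{a\|v\|^2/2}$ for all $v$, then $\Pr(\|Z\|\ge b)\le2^{d/2}e^{-b^2/(4a)}$.*

*(iv) For $k_0\le k\le2^d$, the expected maximum of $k$ independent copies of $s$ lies in $[\ell/5,2\ell]$.*

*Proof.* Part (i) follows from $f(s)=f(0)(1-s^2/d)_+^{(d-1)/2}$, where $f(0)$ lies between two positive constants by Stirling's formula.

For (ii), the $2j$th moment of a coordinate of $\omega$ is $(2j-1)!!/(n(n+2)\cdots(n+2j-2))$. This is at most the corresponding moment of $N(0,1/n)$. The uniform law on a ball in $\mathbb R^n$ is the projection of the uniform law on a sphere of the same radius in $\mathbb R^{n+2}$. Apply this to $g$, and to its orthogonal part, which given $s$ is uniform in a $(d-1)$-dimensional ball of radius at most $\sqrt d$.

For (iii), let $G$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\|Z\|^2/(4a)}=\mathbb Ee^{G^\top Z/\sqrt{2a}}\le\mathbb Ee^{\|G\|^2/4}=2^{d/2},$$

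and Markov's inequality applies.

For (iv), part (ii) gives the upper bound $\sqrt{2\log k}$. Integrating the lower bound in (i) over $[\ell/4,\ell/2]$ gives $\Pr(s\ge\ell/4)\ge ck^{-1/4}$. So the maximum is below $\ell/4$ with probability $\beta\le\exp(-ck^{3/4})$. Its mean is at least $(1-\beta)\ell/4-\sqrt\beta\ge\ell/5$. ∎
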